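# Validity of a diagnostic for tied eigenvalues that is calibrated by an inconsistent bootstrap

Claude

*Autonomous unpublished manuscript*

Bootstrap inference for eigenvalues requires some knowledge of where ties occur. Hall, Lee, Park and Paul proposed two diagnostics for locating them. The more sensitive one separates adjacent sample eigenvalues when their spacing is at least twice the conventional bootstrap $(1-\beta)$-quantile of the largest eigenvalue error. That bootstrap is inconsistent in the presence of ties, and we ask whether the diagnostic can nevertheless be trusted. When the principal component scores are independent, it can. Over all numbers and multiplicities of ties, the worst limiting probability of breaking a tie is asymptotic to $2\beta$ as $\beta\to0$, and is $o(\beta)$ for Gaussian data. This is so although the underlying confidence band can have arbitrarily small coverage. If "twice" is replaced by any smaller multiple, the worst error probability becomes 1. When the scores are merely uncorrelated the diagnostic can fail completely, and we find the critical multiple needed to protect a tied cluster. The results apply to both vector and functional data.

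## 1. Introduction

The conventional bootstrap estimates the distribution of a sample eigenvalue consistently when the true eigenvalue is simple, but in general not otherwise. The tie-respecting bootstrap of Hall *et al.* (2009) deals with this by first deciding which eigenvalues are tied, and then resampling accordingly.

Those authors gave two rules for the first step. One, called TD1, bootstraps the Hilbert–Schmidt error of the sample covariance. This yields a conservative band for the eigenvalues, so that ties are broken with limiting probability below the nominal level $\beta$. The other, TD2, bootstraps the largest eigenvalue error itself. It has a smaller threshold, and in their simulations it was much better at recognising distinct eigenvalues when $\beta$ was small. However, their theory does not treat it, and it appears circular: it relies on the conventional bootstrap to detect the circumstance in which that bootstrap fails.

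In this paper we determine when the circularity matters. The band on which TD2 rests can have coverage near zero, even for Gaussian data, so the argument used for TD1 is not available. We prove that TD2 is nevertheless valid for independent scores, up to a factor in the level that tends to 2 as $\beta\to0$. The multiplier 2 in its threshold, which came from asking whether two confidence intervals overlap, turns out to be exactly the smallest that works. For dependent scores it is too small, and the critical value for a given cluster is $1+\sqrt2$.

Inconsistency of the bootstrap at ties was studied by Beran and Srivastava (1985), Eaton and Tyler (1991) and Dümbgen (1993), and placed in a general setting by Fang and Santos (2019). The random limit of the bootstrap distribution, from which we start, comes from that work. El Karoui and Purdom (2016) described further failures in high dimensions.

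Positive results have avoided the difficulty in various ways. Lopes *et al.* (2023) bootstrapped the operator-norm error, which is not affected by ties. Yao and Lopes (2023) obtained rates for bootstrapping the eigenvalues themselves, assuming that they are separated. Anderson (1963) and, recently, Dinh *et al.* (2026) tested equality within a specified cluster, separated from the other eigenvalues, for Gaussian data. We know of no earlier bound on the error of TD2 at a fixed level, and of no example in which it fails.

## 2. Methodology

### 2.1. Background

Let $\mathcal X=\{X_1,\dots,X_n\}$ be a random sample from the distribution of a random vector, or square-integrable random function, $X$, where
$$E\|X\|^4<\infty.\tag{2.1}$$
Write $K$ and $\widehat K$ for the true and sample covariance operators, and $\theta_1\ge\theta_2\ge\cdots$ and $\hat\theta_1\ge\hat\theta_2\ge\cdots$ for their eigenvalues. The principal component scores $\xi_j$ are the coefficients of $X-EX$ in an orthonormal eigenbasis of $K$. They are uncorrelated, with variances $\theta_j$.

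Group the indices of the positive eigenvalues into clusters $\mathcal J_1,\mathcal J_2,\dots$, one for each distinct value. Let $q_k$ be the size of $\mathcal J_k$, and call the cluster *tied* if $q_k\ge2$.

### 2.2. The diagnostic

Let $\widehat K^\dagger$ and $\hat\theta_j^\dagger$ be computed from a resample of size $n$, drawn with replacement from $\mathcal X$. Put
$$\tilde z_\beta=\inf\Big\{z:\ P\Big(\sup_j|\hat\theta^\dagger_j-\hat\theta_j|\le z\,\Big|\,\mathcal X\Big)\ge1-\beta\Big\}.$$
Given a multiplier $c>0$, consider the rule
$$\text{declare }\theta_j>\theta_{j+1}\quad\text{if and only if}\quad\hat\theta_j-\hat\theta_{j+1}\ge c\,\tilde z_\beta .\tag{2.2}$$
TD2 is the case $c=2$.

Its threshold never exceeds that of TD1, and can be far smaller. For a Gaussian $r$-vector with distinct eigenvalues in $[1,2]$, the limit of $n^{1/2}$ times the threshold is of order $r$ for TD1, $r^{1/2}$ for its operator-norm version, and $(\log r)^{1/2}$ for TD2.

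### 2.3. Error probabilities

We say that a tie is *broken* if (2.2) separates two indices in the same cluster. Define
$$e(c,\beta)=\limsup_{n\to\infty}P(\text{some tie is broken}),$$
and let $e_k(c,\beta)$ be the same quantity for ties within $\mathcal J_k$.

Since $\tilde z_\beta=O_p(n^{-1/2})$, any given pair of unequal neighbours is separated with probability tending to 1. Therefore $1-e(c,\beta)$ is an asymptotic lower bound for the probability that any fixed number of leading clusters are identified correctly. It is through this probability that the diagnostic enters the coverage bound of Hall *et al.* (2009, Section 4.3).

## 3. Numerical properties

Two cases can be evaluated directly, using the proposition in Section 4.1. Write $\bar\Phi=1-\Phi$ for the standard normal tail function.

First let $X$ be $N(0,I_q)$. The limit of $n^{1/2}(\widehat K-K)$ is a matrix $N$ from the Gaussian orthogonal ensemble (GOE), with off-diagonal variance 1 and diagonal variance 2. Resampling replaces $N$ by $N+N'$, where $N'$ is an independent copy. As $q\to\infty$, the ordered eigenvalues of $q^{-1/2}N$ approach the semicircle quantiles uniformly, in probability. Those of $q^{-1/2}(N+N')$ approach $\sqrt2$ times the same quantiles.

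The largest scaled error is therefore about $2q^{1/2}$, whereas the bootstrap puts it at $2(\sqrt2-1)q^{1/2}$. For every $\beta$, the limiting coverage of the band $\hat\theta_j\pm\tilde z_\beta$ tends to zero as $q$ increases. The same holds if the band is widened by any factor below $1+\sqrt2$. Thus an argument based on coverage cannot justify any multiplier below $2(1+\sqrt2)\approx4.83$.

Next let $X$ consist of two independent random signs. Then $N$ has eigenvalues $\pm|g|$, and the bootstrap error is $\big||g+g'|-|g|\big|$, where $g$ and $g'$ are independent standard normal variables. Given $g$, this error exceeds half the spacing with probability $\bar\Phi(|g|)+\bar\Phi(3|g|)$. Hence
$$e(2,\beta)=2\bar\Phi(x_\beta),\qquad\text{where}\quad\bar\Phi(x_\beta)+\bar\Phi(3x_\beta)=\beta .\tag{3.1}$$
This exceeds $\beta$ for every $\beta\in(0,1)$, and is asymptotic to $2\beta$ as $\beta\to0$. Table 1 shows how different it is from the Gaussian case.

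**Table 1.** Probability that TD2 misidentifies the leading ties

| Model | $\beta=0.1$ | $\beta=0.3$ | $\beta=0.5$ |
|---|---|---|---|
| Gaussian, three tied eigenvalues | 0.004 | 0.062 | 0.258 |
| Gaussian, two tied eigenvalues | 0.000 | 0.004 | 0.046 |
| Two random signs | 0.20 | 0.54 | 0.72 |

Note. The first two rows are simulation results for $n=400$, from Tables 1 and 2 of Hall *et al.* (2009). The third row is the limit (3.1).

## 4. Theoretical properties

### 4.1. The limiting form of the diagnostic

Let $N^{(1)},N^{(2)},\dots$ be jointly Gaussian symmetric matrices with zero means, whose entries have the same covariances as those of the matrices $(\xi_i\xi_j)_{i,j\in\mathcal J_k}$. Write $N$ for the whole collection. Throughout, a prime denotes an independent copy, and $\lambda_1\ge\lambda_2\ge\cdots$ denote ordered eigenvalues. Put
$$D_k=\max_j\big|\lambda_j(N^{(k)}+N'^{(k)})-\lambda_j(N^{(k)})\big|,\qquad D=\sup_kD_k ,$$
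and, for tied clusters,
$$\Gamma_k=\tfrac12\max_{j<q_k}\{\lambda_j(N^{(k)})-\lambda_{j+1}(N^{(k)})\},\qquad\Gamma=\sup_k\Gamma_k .$$
Let $\zeta_\beta$ be the $(1-\beta)$-quantile of $D$, conditional on $N$.

**Proposition.** *Assume* (2.1), *and that some cluster is tied. Then the lower and upper limits of the probability that a tie is broken lie between $P(2\Gamma>c\zeta_\beta)$ and $P(2\Gamma\ge c\zeta_\beta)$. The same holds for ties within $\mathcal J_k$, with $\Gamma_k$ in place of $\Gamma$.*

### 4.2. Independent scores

Let $\mathcal P$ be the class of all distributions, in any dimension, that satisfy (2.1). For $\delta\ge0$, let $\mathcal P_\delta$ consist of those whose scores are independent and satisfy $\operatorname{var}(\xi_j^2)\ge\delta\theta_j^2$ for all $j$. Thus $\mathcal P_0$ requires only independence, and every Gaussian distribution belongs to $\mathcal P_2$.

**Theorem 1.** (a) *As $\beta\to0$,*
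$$\sup_{\mathcal P_0}e(2,\beta)=\{2+o(1)\}\,\beta .$$

(b) *For each $\delta>0$, $\sup_{\mathcal P_\delta}e(2,\beta)=o(\beta)$ as $\beta\to0$.*

(c) *If $c<2$, then $\sup_{\mathcal P_0}e(c,\beta)=1$ for every $\beta\in(0,1)$.*

No bound is placed on the number of clusters, their sizes, or the kurtoses of the scores. Part (a) implies that $e(2,\beta)\le C\beta$ for all $\beta$, with an absolute constant $C$. It also shows that the pair of random signs is asymptotically least favourable. By part (b), TD2 is conservative for all Gaussian distributions at once, provided $\beta$ is below an absolute constant.

The mechanism is as follows. The bootstrap seriously underestimates the error only in large clusters, where the sample eigenvalues spread far from their common true value. Under independence they fill the range over which they spread, leaving no large spacing. The delicate case is that of pairs, where a tail probability of $\Gamma_k$ can be twice the corresponding bootstrap probability.

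### 4.3. Dependent scores

**Theorem 2.** (a) *If $c<1+\sqrt2$, and in particular for TD2, then $\sup_{\mathcal P}e_1(c,\beta)=1$ for every $\beta\in(0,1)$.*

(b) *If $c>1+\sqrt2$, then $\sup_{\mathcal P}\sup_ke_k(c,\beta)\to0$ as $\beta\to0$.*

(c) *If $c>\frac32(1+\sqrt2)\approx3.62$, then $\sup_{\mathcal P}e(c,\beta)\to0$ as $\beta\to0$.*

The examples proving (a) have identity covariance, and their coordinates are independent given a single Bernoulli variable. They have large multiplicity and large kurtosis. Parts (b) and (c) hold at multipliers for which, by Section 3, the corresponding band can still have coverage near zero.

### 4.4. Scope of the results

In both theorems $n$ tends to infinity before the supremum is taken, so near ties that vary with $n$ are not covered. The proofs do not give numerically useful bounds on the remainder terms in Theorem 1. For dependent scores we leave open the boundary case $c=1+\sqrt2$. We also leave open the exact critical multiplier for protecting all clusters simultaneously, which Theorem 2 places between $1+\sqrt2$ and $\frac32(1+\sqrt2)$.

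## 5. Technical arguments

### 5.1. Preliminary lemmas

In this section $N$ is the $q\times q$ matrix of one tied cluster, with eigenvalue $\theta$ and score vector $\xi$, and $D$ and $\Gamma$ refer to that cluster. Write $N=\sum_ig_iA_i$, where $g$ is a standard normal vector and the $A_i$ are fixed symmetric matrices. For unit vectors $u$ put
$$\sigma(u)^2=\operatorname{var}(u^{\rm T}Nu),\qquad\sigma=\max_u\sigma(u).$$
The operator norm $\|N\|$, and each eigenvalue, are $\sigma$-Lipschitz functions of $g$. Let $M\ge0$ be the median of $\lambda_1(N)$, and define
$$p(t)=P(D>t\mid N),\qquad\pi(t)=P(\Gamma\ge t).$$

We use two classical results. The first is the Gaussian isoperimetric inequality (Borell (1975)): if $P(g\in B)\ge\Phi(a)$, then $P\{\operatorname{dist}(g,B)>x\}\le\bar\Phi(a+x)$ for $x\ge 0$. It implies the usual concentration of Lipschitz functions. It also implies that, if $f$ is convex with subgradient $\nabla f$ and $P\{f(g)\le M\}\ge\frac12$, then
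$$P\{f(g)>M+x|\nabla f(g)|\}\le\bar\Phi(x).\tag{5.1}$$
Indeed, on this event convexity gives $f>M$ throughout the closed ball of radius $x$ about $g$.

The second is Anderson's (1955) inequality: translating a symmetric convex set cannot increase its centred Gaussian measure. Since $D\ge\|N+N'\|-\|N\|$, it gives
$$p(t)\ge P(\|N+N'\|>y\mid N)\ge P(\|N'\|>y)\ge\bar\Phi(y/\sigma)\quad\text{whenever }\|N\|+t\le y.\tag{5.2}$$

The first lemma does not need independence. It uses the fact that $N$ has the covariance structure of a matrix of rank one. Let $m=\min_j|\lambda_j(N)|$.

**Lemma 1.** (a) *If $u_1,u_2$ are orthonormal, then*
$$\operatorname{var}\{\tfrac12(u_1^{\rm T}Nu_1+u_2^{\rm T}Nu_2)\}\le\tfrac23\max\sigma(u)^2,$$
*the maximum being over unit vectors in their span.* (b) $E(m^2)\le4\sigma^2$.

**Proof.** Put $Y=\frac12\{(u_1^{\rm T}\xi)^2+(u_2^{\rm T}\xi)^2\}$. The average of $(u^{\rm T}\xi)^4$ over the unit circle in the span is $\frac32Y^2$. Hence the average of $\sigma(u)^2$ is $\frac32\operatorname{var}(Y)+\frac12\theta^2$. This proves (a), and shows that $\theta^2\le2\sigma^2$.

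For (b) we may assume that $N$ is almost surely invertible, since otherwise the polynomial $\det N$ vanishes identically and $m=0$. Put $F=m^2N^{-1}$, with $F=0$ when $N$ is singular. Then $\|F\|=m$, and almost everywhere
$$\partial_iF=2m(\partial_im)N^{-1}-m^2N^{-1}A_iN^{-1}.$$
These derivatives are bounded, and $F$ is Lipschitz in $g$. Gaussian integration by parts gives
$$qE(m^2)=E\operatorname{tr}(NF)=2E\Big\{m\sum_i(\partial_im)\operatorname{tr}(A_iN^{-1})\Big\}-E\Big\{m^2\sum_i\operatorname{tr}(A_iN^{-1}A_iN^{-1})\Big\}.$$
We have $|\nabla m|\le\sigma$. By the spectral decomposition of $N^{-1}$, the vector with entries $\operatorname{tr}(A_iN^{-1})$ has length at most $q\sigma/m$. So the first term on the right is at most $2q\sigma^2$. For any fixed symmetric $B$,
$$\sum_i\operatorname{tr}(A_iBA_iB)=E\{(\xi^{\rm T}B\xi)^2\}-\theta^2\operatorname{tr}(B^2)\ge-\theta^2\operatorname{tr}(B^2).$$
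Taking $B=N^{-1}$ shows that the second term contributes at most $q\theta^2\le2q\sigma^2$. ∎

If the scores are independent and $\theta=1$, the entries of $N$ on and above the diagonal are independent. Those above it have variance 1, those on it have variance at most $\sigma^2$, and $\sigma\ge1$. Let $\mathcal H$ be the event that some closed subinterval of $[-M,M]$ of length $M/20$ contains no eigenvalue of $N$.

**Lemma 2.** *Assume that the scores are independent. For each $A>0$ there is a constant $R$, depending only on $A$, such that $M\ge R\sigma$ implies $P(\mathcal H)\le\bar\Phi(AM/\sigma)$.*

**Proof.** Take $\theta=1$. We may write $N=\Delta+G-\operatorname{diag}(G)$, where $G$ is a GOE matrix and $\Delta=\operatorname{diag}(d_1,\dots,d_q)$ is independent of $G$.

*Step 1: Spacings of the $d_i$.* Put $h=2\sigma$, $I_l=(lh,(l+1)h]$ and $\Lambda_l=\sum_iP(d_i\in I_l)$. Suppose two neighbouring order statistics of the $d_i$ are more than $6h$ apart. Then, after changing all signs if necessary, there is an $l\ge0$ such that $I_l$ contains no $d_i$ while some $d_i$ exceeds $(l+2)h$. The inequality
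$$\bar\Phi(x+y)\le\bar\Phi(x)e^{-xy-y^2/2},\qquad x,y\ge0,\tag{5.3}$$
gives $P\{d_i>(l+2)h\}\le2e^{-8(l+1)}P(d_i\in I_l)$. By independence, the event for a given $l$ has probability at most
$$2e^{-8(l+1)}\Lambda_le^{1/2-\Lambda_l}\le2e^{-8(l+1)}.$$
Summing over $l$ and the two signs, all spacings are at most $12\sigma$ with probability above $0.99$.

*Step 2: Adding $G$.* Condition on $\Delta$, and suppose first that its entries are distinct. Run $G$ as a matrix Brownian motion on the time interval $[0,1]$. The eigenvalues of $\Delta+G_t$ do not collide, and satisfy Dyson's (1962) equations
$$d\lambda_j=\sqrt2\,dB_j+\sum_{l\ne j}(\lambda_j-\lambda_l)^{-1}dt,$$
where the $B_j$ are independent Brownian motions; see Anderson *et al.* (2010, Section 4.3). A standard consequence is that, for $\gamma=\lambda_j-\lambda_{j+1}$, the drift of $\gamma^2$ is
$$8-2\gamma^2\sum_{l\ne j,j+1}\{(\lambda_j-\lambda_l)(\lambda_{j+1}-\lambda_l)\}^{-1}\le8 .$$
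Thus $E(\gamma_1^2)\le\gamma_0^2+8$, and this extends to all $\Delta$ by continuity.

Each spacing is a 2-Lipschitz function of the standardised entries of $G$. Apply concentration, a union bound over $j$, and Weyl's inequality to remove $\operatorname{diag}(G)$. With Step 1, this shows that with probability at least $0.9$ all spacings of $N$ are at most $12\sigma+C(\log q)^{1/2}$, for an absolute constant $C$.

*Step 3: Isoperimetry.* Each of the events $\lambda_1\ge M-2\sigma$ and $\lambda_q\le-M+2\sigma$ has probability at least $\Phi(2)$. Jensen's inequality, conditional on the off-diagonal entries of the first row, gives $E\chi_{q-1}\le E\lambda_1\le M+\sigma$. So $q$ is at most an absolute multiple of $(M+\sigma)^2$.

Consequently, for any $\eta>0$ and sufficiently large $R$, the following event $\mathcal T$ has probability at least $\frac12$: every closed subinterval of $[-M,M]$ of length $\eta M$ contains an eigenvalue.

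Take one matrix in $\mathcal H$ and another in $\mathcal T$. The middle third of an empty interval of the first contains at least $J=\lfloor1/(120\eta)\rfloor$ eigenvalues of the second. By the Hoffman–Wielandt inequality, their Frobenius distance is at least $J^{1/2}M/60$. The map $g\mapsto N$ is $\sqrt2\sigma$-Lipschitz in that norm. The isoperimetric inequality now gives the result, on taking $\eta$ small. ∎

### 5.2. Proof of the proposition

Work in the closed span of the eigenvectors with positive eigenvalues, which contains $X-EX$ almost surely. For a self-adjoint Hilbert–Schmidt operator $H$, let $\phi_n(H)$ be the sequence with terms $n^{1/2}\{\lambda_j(K+n^{-1/2}H)-\theta_j\}$, where $\lambda_j$ is defined by the max–min formula. Let $\phi(H)$ list the ordered eigenvalues of the diagonal blocks of $H$, cluster by cluster.

By Weyl's inequality these maps are 1-Lipschitz into $\ell_\infty$. Finite-dimensional perturbation theory gives $\phi_n(H)\to\phi(H)$ when $H$ is supported on finitely many clusters. Such operators are dense, so $\phi_n(H_n)\to\phi(H)$ whenever $H_n\to H$.

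By (2.1), $n^{1/2}(\widehat K-K)$ converges in distribution, in Hilbert–Schmidt norm, to a Gaussian operator with diagonal blocks $N^{(k)}$. The conditional law of $n^{1/2}(\widehat K^\dagger-\widehat K)$ converges in probability to the same law. This is the bootstrap central limit theorem for means (Giné and Zinn (1990)), the effect of centring at sample means being negligible.

Given $N$, the variable $D$ is a continuous function of a Gaussian element. Its support is therefore an interval, and its quantiles are unique. By the extended continuous mapping theorem, $n^{1/2}\tilde z_\beta$ converges in distribution to $\zeta_\beta$, jointly with the convergence of $\{n^{1/2}(\hat\theta_j-\theta_j)\}$ in $\ell_\infty$. The portmanteau theorem completes the proof. ∎

Since $\|N^{(k)}\|\to0$ when there are infinitely many clusters, the supremum defining $\Gamma$ is attained. Also, omitting clusters from $D$ can only decrease $\zeta_\beta$. In proving uniform upper bounds we may therefore assume that there are finitely many clusters, all of them tied.

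### 5.3. One cluster with independent scores

The next lemma compares the bootstrap tail $p$ with the true tail $\pi$, both at a fixed point and at the observed half-spacing.

**Lemma 3.** *Let $\varepsilon>0$ and $\kappa>2$. There is an $\alpha_0>0$, depending only on $\varepsilon$ and $\kappa$, such that for every tied cluster with independent scores and every $\alpha\in(0,\alpha_0]$,*
$$P\big[p(t)<\min\{\pi(t)/\kappa,\alpha\}\big]\le\varepsilon\quad\text{for each }t\ge0,\tag{5.4}$$
$$P\big[p(\Gamma)<\min\{\pi(\Gamma)/\kappa,\alpha\}\big]\le\varepsilon\alpha .\tag{5.5}$$
*Within $\mathcal P_\delta$, for $\delta>0$, the same holds for every $\kappa>0$, with $\alpha_0$ depending also on $\delta$.*

**Proof.** Take $\theta=1$. Put $z=\bar\Phi^{-1}(\alpha)$ and $\mathcal E=\{p(\Gamma)\le\alpha\}$.

*Step 1: Preparations for $q\ge3$.* Let $f=\frac12(\lambda_1+\lambda_2)$. This is a convex function of $g$, with median at most $M$. By Lemma 1 it has a subgradient of length at most $(2/3)^{1/2}\max\sigma(u)$, the maximum being over unit vectors in the span of the two leading eigenvectors.

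Suppose that, for some $t>0$,
$$\Gamma\ge t\quad\text{and}\quad\|N\|\le M+1.01t.\tag{5.6}$$
Then the following two statements hold.

(i) If $t>100M$, all eigenvalues have modulus between $0.98t$ and $1.02t$. Two of them have the same sign. After replacing $N$ by $-N$ if necessary, we therefore have $\lambda_2\ge\lambda_1-0.04t$ and $f\ge M+0.97t$.

(ii) If $t\le100M$ and $\mathcal H$ does not occur, every spacing is at most $M/20+(\|N\|-M)_+$. Hence $2t\le M/20+1.01t$, and so $t\le M/19$.

Moreover, $N+N'$ is distributed as $\sqrt2N$, and $\|N\|\le1.2M/\sqrt2$ implies $\mathcal H$. By Markov's inequality,
$$P\big\{P(\|N+N'\|>1.2M\mid N)\le\tfrac12\big\}\le2P(\mathcal H).\tag{5.7}$$

*Step 2: Proof of* (5.4) *for $q\ge3$ and any $\kappa>0$.* Choose $C>0$ with $2\bar\Phi(C)\le\varepsilon/2$. We work on the event $\|N\|\le M+C\sigma$, which has probability at least $1-\varepsilon/2$. Let $R\ge200C$ be large.

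Suppose first that $t\ge\max(R\sigma,M/10)$. Put $y=M+1.005t$ and $Q=P(\|N'\|>y)$, so that $Q\le\frac12$. By (5.2), $p(t)\ge Q\ge\bar\Phi(y/\sigma)$. By isoperimetry and (5.3),
$$P(\|N\|>M+1.01t)\le Q\exp\{-\tfrac12(R/200)^2\}.$$
To bound $\pi(t)$ it remains to bound the probability of (5.6). If $t\le100M$, then (ii) and Lemma 2 bound it by $P(\mathcal H)\le\bar\Phi(2y/\sigma)$. If $t>100M$, then (i) and (5.1) bound it by $2\bar\Phi(1.18t/\sigma)\le2\bar\Phi(1.1y/\sigma)$. Since $y/\sigma\ge R$, we obtain $\pi(t)\le\kappa Q\le\kappa p(t)$ when $R$ is large enough.

Suppose next that $t<\max(R\sigma,M/10)$. If $M\le10R\sigma$, then (5.2) gives $p(t)\ge\bar\Phi(11R+C)$, and we take $\alpha_0$ below this number. If $M>10R\sigma$, then $\|N\|+t\le1.2M$. By (5.2), (5.7) and Lemma 2, $p(t)>\frac12$ outside a further event of probability at most $\varepsilon/2$, for large $R$.

*Step 3: Proof of* (5.5) *for $q\ge3$ and any $\kappa>0$.* We show that $P(\mathcal E)=o(\alpha)$ uniformly.

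If $u$ is a leading unit eigenvector of $N$, then $D\ge u^{\rm T}N'u$. On $\mathcal E$ we therefore have $z\sigma(u)\le\Gamma$. Now $\sigma(u)$ is the length of a subgradient of $\lambda_1$. Apply (5.1) to $\lambda_1$, and likewise to $-\lambda_q$. It follows that, outside an event of probability at most $2\bar\Phi(1.01z)$, the event $\mathcal E$ implies (5.6) with $t=\Gamma$. Assume that both $\mathcal E$ and this form of (5.6) hold.

If $\Gamma>100M$, use (i). For each unit $u$ in the span of the two leading eigenvectors, $D\ge u^{\rm T}N'u-0.04\Gamma$, and hence $z\sigma(u)\le1.04\Gamma$. Thus
$$f-M\ge0.97\Gamma>1.1z|\nabla f|.$$
By (5.1), and allowing for the change of sign, this case has probability at most $2\bar\Phi(1.1z)$.

If $\Gamma\le100M$, then (5.2) gives $z\sigma\le\|N\|+\Gamma\le202M$. So this case can arise only if $M\ge z\sigma/202$, and then Lemma 2 gives $P(\mathcal H)\le\bar\Phi(2z)$ for large $z$. Outside $\mathcal H$, (ii) gives $\|N\|+\Gamma\le1.2M$, and so the event in (5.7) occurs.

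Altogether,
$$P(\mathcal E)\le2\bar\Phi(1.01z)+2\bar\Phi(1.1z)+3\bar\Phi(2z)=o(\alpha).$$

*Step 4: Preparations for $q=2$.* Write
$$N=\begin{pmatrix}x+sg_1&g_2\\g_2&x-sg_1\end{pmatrix},\qquad s^2=\tfrac14\{\operatorname{var}(\xi_1^2)+\operatorname{var}(\xi_2^2)\}.$$
Here $g_1$ and $g_2$ are standard normal, $x$ is $N(0,s^2)$, and $g_2$ is independent of the jointly Gaussian pair $(x,g_1)$. Put $v=(sg_1,g_2)$ and $r^2=g_1^2+g_2^2$. Then
$$\Gamma=|v|,\qquad D=|x'|+\big||v+v'|-|v|\big|,\qquad\pi(t)\le\exp\big[-t^2/\{2\max(1,s^2)\}\big].\tag{5.8}$$

The survival function $\bar F$ of $\chi_1^2$ is log-convex, because its density is. Hence $\bar F\{(t^2-h)_+\}\le\bar F(t^2)/\bar F(h)$ for $h\ge0$, and so
$$\pi(t)\le2\bar\Phi(t)\,E\{1/\bar F(s^2g_1^2)\}.$$
The expectation is finite for $s<1$ and tends to 1 as $s\to0$. Thus for each $\kappa>2$ there is an $s_0\in(0,1)$ such that
$$\pi(t)\le\kappa\bar\Phi(t)\quad\text{for all }t\ge0,\text{ if }s<s_0.\tag{5.9}$$
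Within $\mathcal P_\delta$ we have $s^2\ge\delta/2$. There we take $s_0$ so small that $s<s_0$ cannot occur, and $\kappa>0$ may be arbitrary.

*Step 5: Proof of* (5.4) *for $q=2$.* Choose $C$ so that the event $\{r\le C,\ g_1^2\le2C|g_2|\}$ has probability at least $1-\varepsilon$, and work on that event.

If $s\le1$, then $|v|-|g_2|\le Cs^2$, so $D\ge x'+\operatorname{sgn}(g_2)g_2'-Cs^2$. For $t\ge12C$ this gives
$$p(t)\ge\bar\Phi\{(t+Cs^2)/(1+s^2)^{1/2}\}\ge\bar\Phi\{t(1-s^2/5)\}.$$
If $s>1$, then $D\ge|x'|+s|g_1'|-2Cs$. One of $sg_1'\pm x'$ has variance at least $2s^2$, so
$$p(t)\ge\bar\Phi\{(t+2Cs)/(\sqrt2s)\}.$$

Compare these bounds with (5.9) when $s<s_0$, and with (5.8) otherwise. We find that $p(t)\ge\pi(t)/\kappa$ for all $t\ge t_0\max(1,s)$, where $t_0\ge12C$ depends only on $C$, $s_0$ and $\kappa$. For smaller $t$, monotonicity and the same bounds show that $p(t)$ exceeds a positive constant. We take $\alpha_0$ below that constant.

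*Step 6: Proof of* (5.5) *for $q=2$.* Let $a=(a_1,a_2)=v/|v|$. Since $D\ge\pm x'+a^{\rm T}v'$ for either sign,
$$p(t)\ge\bar\Phi(t/\tau),\qquad\text{where}\quad\tau^2=s^2+s^2a_1^2+a_2^2 .$$
So $\Gamma\ge z\tau$ on $\mathcal E$. The Cauchy–Schwarz inequality gives $\tau^2\ge s^2+\Gamma^2/r^2$, and also $\Gamma^2/r^2\le\max(1,s^2)$. Therefore $\mathcal E$ implies $r^2\ge z^2\{1+\min(s^2,1)\}$. If $s^2\ge1/z$, it follows that $P(\mathcal E)\le e^{-(z^2+z)/2}=o(\alpha)$.

Suppose instead that $s^2<1/z$, so that (5.9) applies for large $z$. Discard the event $r>1.2z$, whose probability is $o(\alpha)$. Since $D\ge|g_2'|-2\Gamma$, on $\mathcal E$ we have $\Gamma\ge z/3$, and hence $a_1^2\le13/z$. For large $z$,
$$|g_2|=|a_2|\Gamma\ge a_2^2z\ge0.9z .$$
As $r\le1.2z$, this gives $|g_1|\le|g_2|\le\Gamma$. Thus $a_1^2\le s^2$ and $\tau\ge1$. Consequently $p(\Gamma)\ge\bar\Phi(\Gamma)\ge\pi(\Gamma)/\kappa$, and the event in (5.5) does not occur. ∎

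### 5.4. Proof of Theorem 1

The matrices $N^{(k)}$ are now independent. Let $p_k$ and $\pi_k$ be the versions of $p$ and $\pi$ for cluster $k$. Each $\pi_k$ is continuous, since $\Gamma_k$ is an almost surely positive, homogeneous function of a Gaussian vector.

Put $b=-\log(1-\beta)$. If $\Gamma_k\ge\zeta_\beta$, then $\prod_l\{1-p_l(\Gamma_k)\}\ge1-\beta$, and hence
$$\sum_lp_l(\Gamma_k)\le b.\tag{5.10}$$
We shall bound the sum over $k$ of the probabilities of (5.10).

Fix $\varepsilon\le\frac12$ and $\kappa$ as in Lemma 3, and let $2b\le\alpha_0$. Define
$$w_k(t)=\min\{\pi_k(t)/\kappa,\,2b\},\qquad S(t)=b^{-1}\sum_kw_k(t).$$
These functions are continuous and decrease to zero. For fixed $t$, the indicators $I_l$ of the events $p_l(t)\ge w_l(t)$ are independent, and by (5.4) their means are at least $1-\varepsilon$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, we have $E\exp\{-w_lI_l/(2b)\}\le\exp\{-w_l/(8b)\}$. Therefore, for each $k$,
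$$P\Big\{\sum_{l\ne k}p_l(t)\le b\Big\}\le e^{1/2}e^{-\{S(t)-2\}/8}\le3e^{-S(t)/8}.\tag{5.11}$$

If $w_k(t)+\sum_{l\ne k}p_l(t)\le b$, then $\sum_{l\ne k}w_l(1-I_l)\ge b\{S(t)-1\}$. By Markov's inequality and (5.11),
$$P\Big\{w_k(t)+\sum_{l\ne k}p_l(t)\le b\Big\}\le\psi_\varepsilon\{S(t)\},\tag{5.12}$$
where $\psi_\varepsilon(x)=1$ for $x\le1$, and $\psi_\varepsilon(x)=\min\{1,\,\varepsilon x/(x-1),\,3e^{-x/8}\}$ for $x>1$.

Consider first the part of (5.10) on which $p_k(\Gamma_k)\ge w_k(\Gamma_k)$. There $w_k(\Gamma_k)\le b$, and on the set where $w_k\le b$ the law of $\Gamma_k$ is $\kappa|dw_k|$. Condition on $\Gamma_k$ and use (5.12). The total contribution of these parts is at most
$$\kappa\sum_k\int\psi_\varepsilon(S)\,|dw_k|=\kappa b\int\psi_\varepsilon(S)\,|dS|\le\kappa b\int_0^\infty\psi_\varepsilon(x)\,dx .$$

For the remaining part, put $T_k=\inf\{t\ge0:\sum_{l\ne k}p_l(t)\le b\}$, which is independent of $N^{(k)}$. On this part $\Gamma_k\ge T_k$, and so
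$$p_k(\Gamma_k)<\min\{\pi_k(\Gamma_k)/\kappa,\,w_k(T_k)\}.$$
Apply (5.5) conditionally, with $\alpha=w_k(T_k)$, and then (5.11). The total contribution is at most
$$\varepsilon\sum_kE\,w_k(T_k)=\varepsilon\sum_k\int P(T_k\le t)\,|dw_k(t)|\le\varepsilon b\int_0^\infty3e^{-x/8}dx=24\varepsilon b .$$

By the proposition, uniformly over the relevant class of distributions,
$$e(2,\beta)\le b\Big(\kappa\int_0^\infty\psi_\varepsilon+24\varepsilon\Big).$$
Now $b/\beta\to1$ as $\beta\to0$, and by dominated convergence $\int_0^\infty\psi_\varepsilon\to1$ as $\varepsilon\to0$. Letting $\kappa\downarrow2$ gives the upper bound in (a), and (3.1) gives the lower bound. Letting $\kappa\downarrow0$ within $\mathcal P_\delta$ gives (b).

For (c), choose $\eta>0$ with $c(1+\eta)<2$. Let the scores be $2r$ independent random signs, scaled to form $r$ tied pairs with distinct eigenvalues in $[1,1+\eta]$. Then $\Gamma\ge\max_k|g_k|$ and $D\le(1+\eta)\max_k|g_k'|$, where the $g_k$ and $g'_k$ are independent standard normal variables. Both maxima are $\{1+o_p(1)\}(2\log r)^{1/2}$. Hence $P(2\Gamma>c\zeta_\beta)\to1$ as $r\to\infty$. ∎

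### 5.5. Proof of Theorem 2

*Part* (a). Fix $L>1$. Take independent variables as follows: $I$ is Bernoulli with mean $L^{-2}$, $U$ is a random sign, and $Z_1,\dots,Z_r$ are standard normal. Put $V=L$ if $I=1$, and $V=L/(L+1)$ otherwise. Then $EV=1$ and $1\le EV^2\le2$. The vector
$$X=(LIU,\ V^{1/2}Z_1,\ \dots,\ V^{1/2}Z_r)$$
has identity covariance.

Write $N=A+B$, where $A$ contains the off-diagonal entries of the first row and column. The $r$ such entries in the first row are independent $N(0,L)$. So $A$ has two eigenvalues $\pm\{1+o_p(1)\}(Lr)^{1/2}$ as $r\to\infty$, and its other eigenvalues vanish.

The matrix $B$ is block diagonal. One block is a scalar whose variance does not depend on $r$. The other is distributed as $(EV^2)^{1/2}G+(EV^2-1)^{1/2}gI_r$, where $G$ is GOE and $g$ is an independent standard normal variable. Since $r^{-1/2}\|G\|\to2$ in probability, $\|B\|\le3r^{1/2}$ with probability tending to 1.

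Apply Weyl's inequality to $N$, and to $N+N'$, which is distributed as $\sqrt2N$. With probability tending to 1,
$$2\Gamma\ge(L^{1/2}-7)r^{1/2},\qquad D\le\{(\sqrt2-1)L^{1/2}+8\}r^{1/2}.$$
By Markov's inequality the second bound holds also for $\zeta_\beta$, with probability tending to 1. Since $c(\sqrt2-1)<1$, we may fix $L$ so large that $P(2\Gamma>c\zeta_\beta)\to1$ as $r\to\infty$.

*Parts* (b) *and* (c). Let $N$ be the block-diagonal matrix formed from finitely many tied clusters, and from just one in the case of (b). Let $\sigma$ be the largest of their values of $\sigma$. Then (5.2) remains valid. Write $O_p(\sigma)$ for a variable, not depending on $\beta$, whose ratio to $\sigma$ is tight uniformly over all distributions.

Put $\mu=ED$. From $D\ge\|N+N'\|-\|N\|$ we get $\mu\ge(\sqrt2-1)E\|N\|$. Gaussian concentration therefore gives
$$D=\mu+O_p(\sigma),\qquad\|N\|\le(1+\sqrt2)\mu+O_p(\sigma).\tag{5.13}$$
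By Markov's inequality, $\mu\le\zeta_{1/2}+O_p(\sigma)\le\zeta_\beta+O_p(\sigma)$ for $\beta\le\frac12$. Then (5.2) gives
$$\sigma\bar\Phi^{-1}(\beta)\le\zeta_\beta+\|N\|\le(2+\sqrt2)\zeta_\beta+O_p(\sigma).$$
Thus $\zeta_\beta/\sigma\to\infty$ in probability as $\beta\to0$, uniformly. It follows that a bound of the form
$$2\Gamma\le c_0\mu+O_p(\sigma)\tag{5.14}$$
implies $P(2\Gamma\ge c\zeta_\beta)\to0$ uniformly, for every $c>c_0$.

Within one cluster, a spacing whose endpoints have the same sign is at most $\|N\|$. A spacing that straddles zero has one endpoint of modulus $m$. Hence every spacing is at most $\|N\|+m$. By Lemma 1(b) and (5.13), this proves (5.14) for a single cluster with $c_0=1+\sqrt2$, and so proves (b).

For (c), let $\lambda(\cdot)$ list the eigenvalues cluster by cluster, and put $W=(N+N')/\sqrt2$. The pairs $(W,N)$ and $(N',W)$ have the same law as $(N,W)$. Hence both $\|\sqrt2\lambda(N)-\lambda(W)\|_\infty$ and $\|\sqrt2\lambda(W)-\lambda(N')\|_\infty$ are distributed as $D$. By (5.13),
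$$\|\lambda(N)-\tfrac12\lambda(N')\|_\infty\le\tfrac12(1+\sqrt2)\mu+O_p(\sigma).$$

The position of the largest within-cluster spacing of $N$ is independent of $N'$. By the single-cluster argument, applied conditionally on $N$, the spacing of $N'$ at that position is at most $(1+\sqrt2)\mu+O_p(\sigma)$. Therefore
$$2\Gamma\le\tfrac12(1+\sqrt2)\mu+(1+\sqrt2)\mu+O_p(\sigma).$$
This is (5.14) with $c_0=\frac32(1+\sqrt2)$, and proves (c). ∎
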